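\documentclass[11pt]{amsart}
\usepackage{amssymb,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{ex}{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\ldcf}{ldcf}
\DeclareMathOperator{\cont}{cont}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title[Lifting Theorems for Equational Constraints]
{Lifting Theorems for Any Number of Equational Constraints in
Cylindrical Algebraic Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns equational constraints in Cylindrical Algebraic
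Decomposition (CAD). Davenport, England, McCallum and Uncu proved a
sign-invariance theorem for the variety of two constraints, and conjectured a
delineability theorem for $t$ constraints in $t$ unknowns, both under a
hypothesis on derivatives. We prove both statements for every $t$, without that
hypothesis.

Our main theorem goes further. Suppose that the isolated complex zeros of $t$
real polynomials in $t$ unknowns form a finite covering of the part of complex
parameter space where a nonzero real polynomial $\Delta$ does not vanish. Then
the real ones among these zeros are delineable on every simply connected
analytic submanifold in which $\Delta$ is order-invariant. It is enough that
$\Delta$ has constant order along a family of complex arcs, and this weaker
invariance can be passed from one level to the next.

We deduce that Collins' fully restricted equational projection is valid at every
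level, provided that no polynomial used for lifting vanishes identically over a
point of a positive-dimensional cell. We also show that, for constraints of
total degree at most $d\ge2$, there is always such a $\Delta$ of degree at most
$td^{t+1}$. This bound is optimal to within a factor of two.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we strengthen the theorems which justify the use of several
equational constraints in Cylindrical Algebraic Decomposition (CAD) and in
Quantifier Elimination (QE) over the reals. Our starting point is the paper
\cite{DEMU23} of Davenport, England, McCallum and Uncu. We extend its main
theorem, prove its conjecture, and obtain a lifting theorem which, unlike either
of these, can be applied repeatedly.

\subsection{CAD with equational constraints}

A CAD \cite{Col75} is built by projecting a set of polynomials to spaces of
lower dimension, and then lifting cells back up. Its correctness rests on a
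lifting theorem: if the projection polynomials are invariant in a cell, in a
suitable sense, then the zeros over that cell form disjoint graphs
(\emph{sections}). In McCallum's theory \cite{McC98}, which draws on work of
Zariski \cite{Zar65}, the invariant is the order of vanishing. In Lazard's it is
a lexicographic valuation \cite{MPP19}. Very recently Michel, Brown and Mathonet
\cite{MBM27} have obtained stronger results on lifting by one variable, using
the order of the restriction to a real analytic submanifold which contains the
cell.

When the input formula implies an equation, only the sections of that
\emph{equational constraint} matter. There are two established ways to exploit
several constraints.

The first eliminates one variable at a time. Collins \cite{Col98} proposed to
keep, at each level, only those projection polynomials which involve a chosen
constraint. McCallum validated this \emph{fully restricted} projection for the
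first step \cite{McC99}. His theorem assumes order-invariance and concludes only
sign-invariance, so for later steps a larger, semi-restricted, projection is
used \cite{McC01,EBD20}. The fully restricted scheme is known to be valid for
three variables \cite{McC99}, and under extra conditions for four \cite{McC01}.
Davenport, England and McCallum \cite{DEM26} recently validated it for the first
two steps, again under special assumptions.

The second way eliminates $t$ variables at once by means of $t$ constraints. For
$t=2$, McCallum and Brown \cite{MB09} gave a delineability theorem and a
sign-invariance theorem. The latter was corrected and proved in
\cite[Theorem 5.3]{DEMU23}. Both theorems exclude points where the constraints
vanish together with all their first derivatives in the eliminated variables.
The delineability theorem for general $t$, with the same exclusion, is
\cite[Conjecture 5.4]{DEMU23}.

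Parametric systems are also studied through the discriminant varieties of Lazard
and Rouillier \cite{LR07}, outside which the solutions form a covering. Chen
\cite{Che23} derives real coverings from the constancy of the number of distinct
complex solutions in a finite flat family. Our concern is with cells lying
\emph{inside} a discriminant variety, where such constancy is what has to be
proved.

\subsection{Plan and contributions}

Section \ref{sec:prelim} fixes notation and states the classical results that we
use. Section \ref{sec:arcs} introduces \emph{arc-invariance}, which is implied
by each of the three kinds of invariance mentioned above.

Section \ref{sec:lift} contains the lifting theorems, for $t$ constraints in $t$
unknowns. Theorem \ref{thm:sign} extends \cite[Theorem 5.3]{DEMU23} to every
$t$, and Theorem \ref{thm:conj} proves \cite[Conjecture 5.4]{DEMU23}. Neither
needs the hypothesis on derivatives. Our main result, Theorem \ref{thm:main},
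delineates those real zeros of an arbitrary square system which are isolated
among the complex zeros of their fibre. It assumes nothing about the number of
zeros over the cell, and it has arc-invariance both as hypothesis and as
conclusion.

In Section \ref{sec:collins} we use this to validate the fully restricted
projection at every level, in any number of variables, under a condition of the
usual well-orientedness type. To our knowledge this was previously open. In
Section \ref{sec:degree} we show that projection polynomials of total degree at
most $td^{t+1}$ always suffice for Theorem \ref{thm:main}, when the input has
total degree at most $d\ge2$. So, over cells where the constraints have finitely
many complex solutions, we control the degree growth from discriminants which
was left open in \cite[\S4.6]{DEMU23}. We do not decompose fibres of positive
dimension over cells of positive dimension, and Section \ref{subsec:limits}
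shows that the same projection polynomials cannot do so.

\section{Generalised Resultants and Discriminants}
\label{sec:prelim}

\subsection{Notation}

Let $x=(x_1,\dots,x_n)$ and $y=(y_1,\dots,y_t)$, with $n\ge0$ and $t\ge1$. Let
$f=(f_1,\dots,f_t)$ be any $t$ elements of $\R[x,y]$, and put
$J=\det(\partial f_i/\partial y_j)$. We write $X\subset\C^{n+t}$ for the complex
variety of $f$, $V$ for its real variety, and $\pi$ for the projection
$(x,y)\mapsto x$.

A point $(a,b)\in X$ is an \emph{isolated zero} if $b$ is isolated among the
complex zeros of $f(a,y)$. Its \emph{multiplicity} is then the usual
intersection multiplicity $\dim_\C\C\{y-b\}/(f(a,y))$, which is $1$ exactly when
$J(a,b)\ne0$. We use the same words for holomorphic systems with parameters. Let
$X^\circ$ be the set of isolated zeros, and let $V^\circ=V\cap X^\circ$.
Adapting a term from \cite{Nai21}, we say that $f$ has a \emph{curtain} over $a$
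if $f(a,y)$ has infinitely many complex zeros. Over a point with no curtain, $V$
and $V^\circ$ coincide.

Submanifolds of $\R^n$ are embedded and real analytic, and simply connected sets
are connected. A \emph{finite covering} is a covering map with finitely many
sheets, possibly none.

\begin{defn}[cf.\ \cite{MB09}]
The set $V$ (or $V^\circ$) is \emph{analytic delineable} on a submanifold
$S\subset\R^n$ if its part over $S$ is the disjoint union of the graphs of
finitely many analytic maps $S\to\R^t$, and each graph consists of isolated
zeros of constant multiplicity. These graphs are its \emph{sections}.
\end{defn}

\begin{defn}\label{def:gen}
Let $h\in\R[x,y]$.
\begin{enumerate}[(a)]
\item A \emph{generalised resultant} of $f$ and $h$ is an element of $\R[x]$
which vanishes on $\pi(X\cap\{h=0\})$.
\item A \emph{generalised discriminant} of $f$ is a generalised resultant of $f$
and $J$.
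\item A \emph{generalised leading coefficient} of $f$ is an $L\in\R[x]$ such
that $\pi:X\to\C^n$ is proper over $\{L\ne0\}$.
\end{enumerate}
\end{defn}

Parts (a) and (b) include all elements of the elimination ideals
$(f,h)\cap\R[x]$ and $(f,J)\cap\R[x]$, which are the objects used in
\cite{MB09,DEMU23}. In particular they include the multivariate resultants. For
(c), suppose that nonzero real polynomials $p_j(x,y_j)$, $1\le j\le t$, vanish
on $X$. Then the product of their leading coefficients with respect to the $y_j$
will do, because the roots of $p_j$ are locally bounded wherever its leading
coefficient is nonzero.

\subsection{Two classical results}

The first result is the conservation of multiplicity, together with the
multidimensional logarithmic residue formula; see \cite[Chapter 5]{GH78} and
\cite{AY83}. The assertion about products follows from the one about sums by
Newton's identities.

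\begin{prop}\label{prop:count}
Let $F(w,y)=(F_1,\dots,F_t)$ be holomorphic near $(w_0,b)\in\C^l\times\C^t$, and
let $b$ be an isolated zero of $F(w_0,y)$ of multiplicity $m$. For every small
enough open ball $B$ about $b$ there is a polydisc $W_0$ about $w_0$ such that,
for $w\in W_0$, the system $F(w,y)$ has no zero on $\partial B$ and has exactly
$m$ zeros $\eta_1,\dots,\eta_m$ in $B$, repeated according to multiplicity. If
$G$ is holomorphic near $W_0\times\overline B$, then $\sum_iG(w,\eta_i)$ and
$\prod_iG(w,\eta_i)$ are holomorphic functions of $w\in W_0$.
\end{prop}

In particular, every zero close enough to an isolated zero is itself an isolated
zero.

The second result is Grothendieck's connectedness theorem
\cite[Expos\'e XIII, Th\'eor\`eme 2.1]{Gro68}; see also \cite[Chapter 19]{BS13}.
It says that if $A$ is a complete Noetherian local domain of dimension $N$, and
$F_1,\dots,F_t$ lie in its maximal ideal, then the spectrum of
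$A/(F_1,\dots,F_t)$ cannot be disconnected by removing a closed set of dimension
less than $N-t-1$. The case of complete intersections goes back to Hartshorne
\cite{Har62}. We need the following form.

\begin{prop}\label{prop:conn}
Let $Z$ be the germ, at a point of $\C^N$, of the zero set of $t$ holomorphic
functions. If $Z=Z_1\cup Z_2$, where $Z_1$ and $Z_2$ are analytic germs neither
of which contains the other, then $\dim(Z_1\cap Z_2)\ge N-t-1$.
\end{prop}

\begin{proof}
Let $\mathfrak a_i$ be the ideal of $Z_i$ in the ring $\mathcal O$ of convergent
power series. By the analytic Nullstellensatz, $\mathfrak a_1\mathfrak a_2$ has
the same radical as the ideal of the $t$ functions, and neither $\mathfrak a_i$
contains a power of the other. These facts persist in the completion of
$\mathcal O$, which is faithfully flat, and the dimension of
$\mathcal O/(\mathfrak a_1+\mathfrak a_2)$ is unchanged by completion. So
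removing the closed set defined by $\mathfrak a_1+\mathfrak a_2$ disconnects the
spectrum, and Grothendieck's theorem applies.
\end{proof}

\section{Arc-Invariance}
\label{sec:arcs}

\subsection{Definition and basic properties}

Let $S\subset\R^n$ be a submanifold of dimension $k$, and let $a\in S$. A
\emph{chart} of $S$ at $a$ is a holomorphic germ $\phi:(\C^k,0)\to(\C^n,a)$
whose restriction to $\R^k$ is an analytic diffeomorphism onto a neighbourhood
of $a$ in $S$. We write $(u,s)$ for the coordinates of $\C^k\times\C$. By the
Nullstellensatz and unique factorisation, a holomorphic germ $G(u,s)$ at the
origin satisfies
\begin{equation}\label{eq:monomial}
G\text{ has no zero with }s\ne0
\iff G=s^e\cdot(\text{unit})\text{ for some }e\ge0 .
\end{equation}

\begin{defn}
A \emph{family of arcs} along $S$ at $a$ is a holomorphic germ
$\gamma:(\C^k\times\C,0)\to(\C^n,a)$ such that $\gamma(u,0)$ is a chart of $S$.
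A polynomial $P\in\R[x]$ is \emph{arc-invariant} in $S$ if, at every $a\in S$,
there is a family of arcs $\gamma$ with $P\circ\gamma=s^e\cdot(\text{unit})$ for
some $e\ge0$.
\end{defn}

The arcs may be singular and need not be real. For a set of polynomials we need
one family to serve them all, so we shall work with their product. The idea of
testing along curves comes from McCallum, Parusi\'nski and Paunescu
\cite{MPP19}, whose monomial curves appear in case (ii) below. Case (iii) is the
existence of restricted-order supporting submanifolds in the sense of
\cite[Definition 3.7]{MBM27}.

\begin{lem}\label{lem:arc}
Let $P,Q\in\R[x]$ be nonzero, and let $S$ be a submanifold of $\R^n$.
\begin{enumerate}[(a)]
\item If $P$ is arc-invariant in $S$, and every complex zero of $Q$ is a zero of
$P$, then $Q$ is arc-invariant in $S$.
\item If $P$ is arc-invariant in $S$, and $S$ is connected, then $P$ is
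sign-invariant in $S$.
\item In each of the following cases $P$ is arc-invariant in $S$, by means of
families with real Taylor coefficients:
\begin{enumerate}[(i)]
\item $P$ is order-invariant in $S$;
\item $P$ is valuation-invariant in $S$, that is, the lexicographically least
exponent in the expansion of $P$ about $a$ is the same for all $a\in S$;
\item near each of its points, $S$ lies in a submanifold $T$ such that $P|_T$
has constant finite order along $S$.
\end{enumerate}
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from (\ref{eq:monomial}). For (b), note that near a point of
$S$ the restriction of $P$ to $S$ is zero if $e>0$, and is nowhere zero if
$e=0$. So its sign is locally constant.

For (c), fix a chart $\phi$ at $a$. In case (i), let $e$ be the order, and take
$w\in\R^n$ at which the initial form of $P$ at $a$ is nonzero. Write
$P(\phi(u)+sw)=\sum_jc_j(u)s^j$. For $j<e$ the function $c_j$ vanishes at real
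$u$, hence identically, while $c_e(0)\ne0$. Case (iii) follows by applying the
same argument in a chart of $T$. In case (ii), take an integer $K>\deg P$ and
put
\[
\gamma(u,s)=\phi(u)+(s^{K^{n-1}},\dots,s^K,s).
\]
On the exponents $\alpha$ which can occur, the map
$\alpha\mapsto\sum_i\alpha_iK^{n-i}$ is strictly increasing for the
lexicographic order. So $P\circ\gamma$ has the same order in $s$ for every real
$u$, and we conclude as in (i).
\end{proof}

Orders and valuations add under multiplication. Hence a product of nonzero
polynomials is arc-invariant if they are all order-invariant, or all
valuation-invariant.

\subsection{Why use complex arcs?}

The next example shows that none of (i)--(iii) is inherited by the sections of
an equational constraint.

\begin{ex}
Let $n=2$, $t=1$, and
\[
f=y^2+x_2^2,\qquad h=x_1(y^2+x_2^2)+x_2^3 .
\]
Both $\disc_y(f)=-4x_2^2$ and $\res_y(f,h)=x_2^6$ are order-invariant in
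$S=\{x_2=0\}$. The only section $\sigma$ over $S$ is the $x_1$-axis. Since
$h(u,s,is)=s^3$, the polynomial $h$ is arc-invariant in $\sigma$.

Now let $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ be a family of arcs along $\sigma$
at the origin with real coefficients. If $\gamma_2=\gamma_3=0$ then
$h\circ\gamma=0$. Otherwise
$(\gamma_2,\gamma_3)=s^l(\alpha(u),\beta(u))+O(s^{l+1})$, where $l\ge1$ and
$\alpha,\beta$ are real series, not both zero. Then
\[
h\circ\gamma=s^{2l}\,\gamma_1(u,0)\bigl(\alpha(u)^2+\beta(u)^2\bigr)
+O(s^{2l+1}).
\]
The coefficient of $s^{2l}$ vanishes at $u=0$ but not identically. So no real
family works, and by Lemma \ref{lem:arc}(c) the polynomial $h$ satisfies none of
(i)--(iii) on $\sigma$.
\end{ex}

\section{Lifting Theorems for Several Constraints}
\label{sec:lift}

\subsection{Statement of the theorems}

For $t=2$ the first theorem contains \cite[Theorem 5.3]{DEMU23}, which is the
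corrected form of \cite[Theorem 4.2]{MB09}.

\begin{thm}\label{thm:sign}
Let $h\in\R[x,y]$, and let $R\ne0$ be a generalised resultant of $f$ and $h$
which is arc-invariant in a connected submanifold $S$ of $\R^n$. Let
$\theta:S\to\R^t$ be a continuous map whose graph consists of isolated zeros of
$f$ of constant multiplicity. Then $h$ is sign-invariant in the graph of
$\theta$.
\end{thm}

The second theorem contains \cite[Conjecture 5.4]{DEMU23}, and for $t=2$ it
contains \cite[Theorem 4.1]{MB09}.

\begin{thm}\label{thm:conj}
Let $D\ne0$ be a generalised discriminant of $f$ which is arc-invariant in a
simply connected submanifold $S$ of $\R^n$. Suppose that the number of zeros of
$f(a,y)$ in $\C^t$, counted with multiplicity, is finite and independent of
$a\in S$. Then $V$ is analytic delineable on $S$.
\end{thm}

These two theorems still share three limitations with their predecessors. A
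nonzero $D$ or $R$ may not exist, the number of complex zeros has to be known on
all of $S$, and the conclusion is too weak to allow a further lifting step. Our
main theorem removes all three.

For $h\in\R[x,y]$ and $v\in\R^t$, let $\ord_vh(x,y)$ be the order at $\eps=0$ of
$h(x,y+\eps v)$. It is $0$ wherever $h\ne0$, and it adds under multiplication.

\begin{defn}\label{def:control}
Let $\Delta\in\R[x]$ be nonzero, and let $X^\circ_\Delta$ be the part of
$X^\circ$ where $\Delta\ne0$. We say that $\Delta$ \emph{controls} $f$ if
\[
\pi:X^\circ_\Delta\to\{x\in\C^n:\Delta(x)\ne0\}
\]
is a finite covering. It \emph{controls} $(f,h)$ if, in addition, there is a
$v\in\R^t$ for which $\ord_vh$ is finite and locally constant on
$X^\circ_\Delta$.
\end{defn}

The definition says nothing about the points where $\Delta=0$. A nonzero
multiple of a controlling polynomial is again controlling. We shall see in
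Theorem \ref{thm:degree} that every pair $(f,h)$ with $h\ne0$ has a controlling
polynomial. The following case is the typical one.

\begin{lem}\label{lem:DLR}
If $D$ is a nonzero generalised discriminant and $L$ a nonzero generalised
leading coefficient of $f$, then $DL$ controls $f$. If also $R$ is a nonzero
generalised resultant of $f$ and $h$, then $DLR$ controls $(f,h)$.
\end{lem}

\begin{proof}
Over $\{DL\ne0\}$ every zero is simple, so $\pi:X\to\C^n$ is a local
homeomorphism there by the implicit function theorem. Being proper, it is a
finite covering. Over $\{R\ne0\}$ we have $\ord_vh=0$ on $X$.
\end{proof}

\begin{thm}[Main theorem]\label{thm:main}
Let $f_1,\dots,f_t,h\in\R[x,y]$, and let $\Delta$ control $(f,h)$. Let $S$ be a
simply connected submanifold of $\R^n$ in which $\Delta$ is arc-invariant. Then:
\begin{enumerate}[(a)]
\item the part of $X^\circ$ over $S$ is the disjoint union of the graphs of
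finitely many analytic maps $S\to\C^t$, each of constant multiplicity;
\item $V^\circ$ is analytic delineable on $S$, and hence so is $V$ if $f$ has no
curtain over any point of $S$;
\item $h$ is arc-invariant in each section of $V^\circ$ over $S$, and hence
every real factor of $h$ is sign-invariant there.
\end{enumerate}
\end{thm}

Taking $h=1$ shows that (a) and (b) need only that $\Delta$ controls $f$.

\subsection{Worked example}

Let $n=t=2$, and
\[
f_1=y_1^2+y_2^2-x_2,\qquad f_2=y_1y_2-x_1x_2 .
\]
On $X$ we have $(y_1\pm y_2)^2=x_2(1\pm2x_1)$, and $J=2(y_1+y_2)(y_1-y_2)$. So
we may take $L=1$ and $D=x_2(1-4x_1^2)$. This is order-invariant in
$S=\{x_2=0,\ |x_1|<1/2\}$, and Theorem \ref{thm:main} applies. There is one
section, $y=0$, of multiplicity $4$.

All four derivatives $\partial f_i/\partial y_j$ vanish on this section, so the
theorems of \cite{MB09,DEMU23} do not apply. Eliminating one variable at a time
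gives
\[
\disc_{y_1}\bigl(\res_{y_2}(f_1,f_2)\bigr)=16\,x_1^2\,x_2^6\,(1-4x_1^2)^2,
\]
whose spurious factor $x_1$ would split $S$ into three cells.

\subsection{Proof of Theorem \ref{thm:sign}}

The proof in \cite{DEMU23} constructs a local resultant by solving one of the
equations, and this is where the derivatives are needed. We keep the idea of a
local resultant, but define it as a product over the nearby zeros.

\begin{proof}
Let $m$ be the multiplicity. As $S$ is connected, it suffices to show that the
zero set of $h(x,\theta(x))$ is open in $S$. Let $a$ belong to this set, and
choose a family of arcs $\gamma$ at $a$ such that $R\circ\gamma$ has no zero
with $s\ne0$. Apply Proposition \ref{prop:count} to $f(\gamma(u,s),y)$ at the
zero $\theta(a)$. This gives a ball $B$ and a holomorphic function
\[
G(u,s)=\prod_{i=1}^mh(\gamma(u,s),\eta_i).
\]
Every zero of $G$ is a zero of $R\circ\gamma$, and $G(0,0)=0$. By
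(\ref{eq:monomial}), $G(u,0)$ vanishes identically.

Let $u$ be real and small, and put $x=\gamma(u,0)$. Then $\theta(x)$ lies in $B$
and has multiplicity $m$, so it is the only zero in $B$. Therefore
$h(x,\theta(x))^m=G(u,0)=0$.
\end{proof}

\subsection{Isolated zeros do not split}

The other two theorems rest on the next proposition. When $t=1$, a difference of
two roots is a single function, and (\ref{eq:monomial}) can be applied to it.
This is the argument with Puiseux series with parameters used in \cite{MPP19}.
When $t>1$ the difference is a vector, which might vanish on only part of
$\{s=0\}$. We exclude this by the connectedness theorem.

Let $W=U\times U'$ be a polydisc about the origin of $\C^k\times\C$, and let
$W^*=W\cap\{s\ne0\}$. To \emph{ramify} means to substitute a power $s^M$ for
$s$, and to change the radius of $U'$ accordingly. This changes nothing over
$s=0$.

\begin{prop}\label{prop:core}
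Let $F:W\times\C^t\to\C^t$ be holomorphic, with zero set $Z$, and let
$\Omega\subset\C^t$ be open. Suppose that the isolated zeros of $F$ in
$W^*\times\Omega$ form a finite covering of $W^*$. Then, after ramifying, the
following holds for every isolated zero $p=(u_0,0,b)$ with $u_0\in U$ and
$b\in\Omega$. There is a holomorphic map $\xi:W\to\C^t$, whose graph over $W^*$
is a sheet of the covering, such that
\[
\Theta=\{(u,0,\xi(u,0)):u\in U\}
\]
contains $p$, is a connected component of $Z\cap\{s=0\}$, and consists of
isolated zeros of constant multiplicity.
\end{prop}

\begin{proof}
\emph{Step 1: the sheets.}
The fundamental group of $W^*$ is generated by a loop around $s=0$. Ramifying
with $M$ equal to the order of its monodromy makes the covering trivial. The
sheets are then the disjoint graphs of finitely many continuous maps
$\xi_i:W^*\to\Omega$. Near a point of one sheet all zeros are isolated, so they
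all lie on that sheet. Proposition \ref{prop:count}, applied to the sums of the
coordinate functions, now shows that each $\xi_i$ is holomorphic.

\emph{Step 2: the sheets which approach $p$.}
Take $B\subset\Omega$ and $W_0\subset W$ as in Proposition \ref{prop:count} at
$p$. The set $W_0^*=W_0\cap W^*$ is connected, and there are no zeros on
$W_0\times\partial B$. So each $\xi_i(W_0^*)$ is either contained in $B$ or
disjoint from $\overline B$. Let $I$ be the set of indices of the first kind. It
is not empty, because there are isolated zeros in $B$ over every point of $W_0$.

For $i\in I$, consider the Laurent expansion $\xi_i=\sum_\nu c_\nu(u)s^\nu$,
whose coefficients are holomorphic on $U$. As $\xi_i$ is bounded on $W_0^*$, the
$c_\nu$ with $\nu<0$ vanish near $u_0$, and hence on $U$. So $\xi_i$ extends
holomorphically to $W$. Let $\Gamma_i\subset Z$ be the graph of the extension,
and put $\theta_i(u)=\xi_i(u,0)$. Since $b$ is the only zero in $\overline B$
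over $(u_0,0)$, each $\Gamma_i$ passes through $p$.

Put $Y=\bigcup_{i\in I}\Gamma_i$, a closed analytic subset of $W\times\C^t$.
Every point of $Z\cap(W_0\times B)$ is an isolated zero. By Proposition
\ref{prop:count} it is a limit of points of $Z\cap(W_0^*\times B)$, and these
lie in $Y$. Thus $Z$ and $Y$ coincide near $p$.

\emph{Step 3: these sheets agree over $s=0$.}
Fix one index in $I$, and write $\xi$ and $\theta$ for the corresponding maps.
Let $Z_1$ be the union of those $\Gamma_i$ for which $\theta_i=\theta$ on $U$,
and let $Z_2$ be the union of the others. Suppose that $Z_2$ is not empty. The
graphs are disjoint over $W^*$, so neither of the germs of $Z_1$ and $Z_2$ at
$p$ contains the other, and
\[
Z_1\cap Z_2=\bigcup_{\theta_i\ne\theta}
\{(u,0,\theta(u)):\theta_i(u)=\theta(u)\}.
\]
This set has dimension less than $k$. But Proposition \ref{prop:conn}, with
$N=k+1+t$, says that its dimension at $p$ is at least $k$. Hence $Z_2$ is empty,
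and $Y\cap\{s=0\}=\Theta$.

\emph{Step 4: no other part of $Z$ meets $\Theta$.}
Let $Y'$ be the closure of $Z\setminus Y$ in $W\times\C^t$. It is analytic,
being the union of the irreducible components of $Z$ not contained in $Y$. By
Step 1, $Y\cap Y'$ has no point with $s\ne0$. So by Step 3 it is an analytic
subset of the connected $k$-dimensional manifold $\Theta$. By Step 2 it does not
contain $p$, so its dimension is less than $k$ at each of its points.

Suppose that $q\in Y\cap Y'$. The germ of $Y$ at $q$ has points with $s\ne0$, so
it is not contained in that of $Y'$. The germ of $Y'$ is not contained in that
of $Y$, because $q$ is a limit of points of $Z\setminus Y$. As $Z=Y\cup Y'$,
this again contradicts Proposition \ref{prop:conn}.

Therefore $Z$ and $Y$ coincide near every point of $\Theta$. So $\Theta$ is open
in $Z\cap\{s=0\}$. It is also closed and connected, so it is a connected
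component. Since $\Theta$ is a graph, its openness shows that its points are
isolated zeros, and then Proposition \ref{prop:count} shows that their
multiplicity is locally constant.
\end{proof}

\begin{cor}\label{cor:branches}
Let $\Delta$ control $f$, and let $\gamma:W\to\C^n$ be a holomorphic map such
that $\Delta\circ\gamma$ has no zero on $W^*$. After ramifying, there are
holomorphic maps $\xi_1,\dots,\xi_l:W\to\C^t$, with $l\ge0$, such that:
\begin{enumerate}[(a)]
\item each $(\gamma,\xi_i)$ maps $W^*$ into $X^\circ_\Delta$;
\item for every $u\in U$, the points $\xi_i(u,0)$ are distinct and are exactly
the isolated zeros of $f(\gamma(u,0),y)$, and their multiplicities do not depend
on $u$.
\end{enumerate}
\end{cor}

\begin{proof}
Put $F=f(\gamma(u,s),y)$ and $\Omega=\C^t$. Whether a zero is isolated depends
only on its fibre. So the isolated zeros of $F$ over $W^*$ form the pull-back by
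$\gamma$ of the covering in Definition \ref{def:control}, and Proposition
\ref{prop:core} applies. There are finitely many sheets, hence finitely many
sets $\Theta$. Being connected components, any two of these are equal or
disjoint. Choose one map $\xi$ for each.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:conj}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $a\in S$. Choose a family of arcs $\gamma$ at $a$, defined on a polydisc
$W$, such that $\Delta\circ\gamma$ has no zero on $W^*$. Apply Corollary
\ref{cor:branches}, noting that $\gamma$ is still a family of arcs after
ramifying. Restricting to real $u$ gives assertion (a) over a neighbourhood of
$a$ in $S$. So the part of $X^\circ$ over $S$ is a finite covering of $S$, with
analytic local sections and locally constant multiplicity. As $S$ is simply
connected the covering is trivial, which proves (a).

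The graphs in (a) are the connected components of this covering, so complex
conjugation permutes them. A graph with one real point is mapped to itself.
Since conjugation fixes $S$, all its points are then real. This proves (b).

For (c), let $(a,b)$ be a point of a section $\sigma$. Keep $\gamma$ as above,
and let $\xi$ be the map from Corollary \ref{cor:branches} with $\xi(0,0)=b$.
Then $u\mapsto(\gamma(u,0),\xi(u,0))$ is a chart of $\sigma$. With $v$ as in
Definition \ref{def:control}, write
\[
h\bigl(\gamma(u,s),\,\xi(u,s)+\eps v\bigr)=\sum_jH_j(u,s)\,\eps^j,
\]
a finite sum with holomorphic coefficients. The image of $W^*$ under
$(\gamma,\xi)$ is a connected subset of $X^\circ_\Delta$, so $\ord_vh$ has a
constant finite value $\nu$ on it. Hence $H_j=0$ for $j<\nu$, and $H_\nu$ has no
zero on $W^*$. By (\ref{eq:monomial}), $H_\nu=s^eG$ with $G$ a unit. Now
\[
\tilde\gamma(u,s)=\bigl(\gamma(u,s),\,\xi(u,s)+s^{e+1}v\bigr)
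\]
is a family of arcs along $\sigma$ at $(a,b)$, and
\[
h\circ\tilde\gamma=s^{e+\nu(e+1)}
\Bigl(G+\sum_{j>\nu}H_j\,s^{(j-\nu)(e+1)-e}\Bigr).
\]
Every exponent of $s$ in the sum is positive, so the bracket is a unit. Thus $h$
is arc-invariant in $\sigma$. The assertion about factors follows from Lemma
\ref{lem:arc}(a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conj}]
The fibres over $S$ are finite, so all zeros over $S$ are isolated. Let
$a\in S$, and let $b\in\C^t$ be a zero of $f(a,y)$ of multiplicity $m$. Choose a
family of arcs $\gamma$ at $a$ such that $D\circ\gamma$ has no zero on $W^*$,
and put $F=f(\gamma(u,s),y)$. Take a ball $B$ about $b$ as in Proposition
\ref{prop:count}, and shrink $W$ accordingly.

Over each point of $W^*$ there are exactly $m$ zeros in $B$. They are simple
because $D\circ\gamma\ne0$, so by the implicit function theorem they form a
finite covering of $W^*$. Proposition \ref{prop:core}, with $\Omega=B$, gives an
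analytic graph of zeros of multiplicity $m$ through $(a,b)$, over a
neighbourhood of $a$ in $S$.

Do this for each zero $b$. Near $a$ the resulting graphs are disjoint, and their
multiplicities add up to the total number of zeros over $a$. That number is
constant on $S$, so there are no other zeros. Thus assertion (a) of Theorem
\ref{thm:main} holds locally on $S$. We pass to all of $S$, and then to the real
zeros, exactly as in the preceding proof.
\end{proof}

\subsection{Which hypotheses are needed?}
\label{subsec:limits}

Proposition \ref{prop:core} uses the fact that there are only $t$ equations. One
more is enough to break Theorem \ref{thm:main}.

\begin{ex}
Let $n=t=2$. The three polynomials
\[
y_1(y_1-x_1),\qquad y_2(y_2-x_2),\qquad y_1(y_2-x_2)+y_2(y_1-x_1)
\]
define the union of the planes $y=0$ and $y=x$. This is a two-sheeted covering
over $\{x_2\ne0\}$, and $x_2$ is order-invariant in $S=\{x_2=0\}$. But the two
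graphs over $S$ cross at the origin.
\end{ex}

Surplus constraints should therefore be made factors of $h$. Theorem
\ref{thm:main} permits this even when they vanish on whole components of $X$.

Nor can we expect any conclusion about curtains.

\begin{ex}
Let $n=3$, $t=1$, $f=x_1y+x_2$ and $h=y^2-x_3$. Then
$\Delta=x_1(x_2^2-x_3x_1^2)$ controls $(f,h)$, and has order $3$ at every point
of $S=\{x_1=x_2=0\}$. There is a curtain over each point of $S$. On $S$ the
formula $\exists y\,[f=0\land h=0]$ is equivalent to $x_3\ge0$, so its truth
value is not constant.
\end{ex}

\section{Fully Restricted Equational Projection}
\label{sec:collins}

\subsection{The scheme}

Let $A_r$ be a finite set of nonzero polynomials in $\R[x_1,\dots,x_r]$. We
define sets $A_{j-1}$ for $j=r,\dots,1$ as follows, taking contents, leading
coefficients, discriminants and resultants with respect to $x_j$.

Let $B_j$ be a square-free basis for the primitive parts of $A_j$. So its
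elements are square-free, pairwise relatively prime and of positive degree in
$x_j$, and each element of $A_j$ is its content times a product of powers of
them, up to a constant factor. Declare level $j$ to be either \emph{free} or
\emph{constrained}. Put $E_j=B_j$ at a free level, and choose any
$E_j\subset B_j$ at a constrained level. Let $e_j$ be the product of the
elements of $E_j$. At a constrained level, $e_j$ is the designated pivot.
Finally let $A_{j-1}$ be any finite set of nonzero polynomials in
$x_1,\dots,x_{j-1}$ which contains
\begin{equation}\label{eq:proj}
\cont(A_j)\cup\{\ldcf(e),\disc(e):e\in E_j\}
\cup\{\res(e,g):e\in E_j,\ g\in B_j\setminus\{e\}\}.
\end{equation}
The set (\ref{eq:proj}) is the fully restricted projection, in the form given in
\cite[\S2.1]{DEM26}. The semi-restricted projection also includes the
discriminants and leading coefficients of all elements of $B_j\setminus E_j$.

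For the lifting, start with $\mathcal D_0=\{\R^0\}$. Over each cell
$S\in\mathcal D_{j-1}$, put into $\mathcal D_j$ the sections of $e_j$ and, if
level $j$ is free, the sectors of $e_j$ as well. There is one exception, treated
as in \cite{McC98}. If $S$ is a single point over which $e_j$ vanishes
identically, divide the line over $S$ into finitely many points and open
intervals in which all elements of $A_j$ are order-invariant, and keep them all.
This is possible because the order of a nonzero polynomial is constant at all
but finitely many points of a line.

\subsection{Validity at every level}

\begin{thm}\label{thm:collins}
Suppose that, for each $j$, the polynomial $e_j$ does not vanish identically
over any point of a positive-dimensional cell of $\mathcal D_{j-1}$. Then every
lifting step is well defined, and $\mathcal D_r$ is a cylindrical decomposition
of
\[
\{x\in\R^r:e_j=0\text{ for every constrained level }j\}
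\]
into analytic cells. In each of these, every element of $A_r$ is sign-invariant.
\end{thm}

\begin{proof}
We show by induction on $j$ that the cells of $\mathcal D_j$ are submanifolds
homeomorphic to Euclidean spaces, in each of which the product of $A_j$ is
arc-invariant. This is clear for $j=0$, since $A_0$ consists of nonzero
constants.

Let $S\in\mathcal D_{j-1}$. In the exceptional case the claim for the cells over
$S$ follows from Lemma \ref{lem:arc}(c). Otherwise $e_j$ has no curtain over any
point of $S$. Let $\Delta$, $c$ and $g$ be the products of the elements of
$A_{j-1}$, $\cont(A_j)$ and $B_j\setminus E_j$ respectively, and put
$h=c\,g\,e_j$. Every complex zero of the product of $A_j$ is a zero of $h$. So
by Lemma \ref{lem:arc}(a) it is enough to treat $h$.

By (\ref{eq:proj}), over a complex point with $\Delta\ne0$ the leading
coefficient of $e_j$ is nonzero, the roots of $e_j$ are simple, and $cg$
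vanishes at none of them. So these roots form a finite covering of
$\{\Delta\ne0\}$, on which $\ord_1h=1$. That is, $\Delta$ controls $(e_j,h)$. By
induction $\Delta$ is arc-invariant in $S$. Theorem \ref{thm:main}, with $t=1$,
shows that $e_j$ is analytic delineable on $S$, and that $h$ is arc-invariant in
each section. In particular the sections and sectors are submanifolds
homeomorphic to Euclidean spaces.

It remains to consider a point $(a,b)$ of a sector at a free level. Here $g=1$
and $e_j(a,b)\ne0$. Let $\gamma$ be a family of arcs along $S$ at $a$ such that
$\Delta\circ\gamma$ has no zero with $s\ne0$. Then
$(u,u',s)\mapsto(\gamma(u,s),b+u')$ is a family of arcs along the sector. Since
$c$ divides $\Delta$, the germ of $h$ composed with this family has no zero with
$s\ne0$. This completes the induction.

Sign-invariance now follows from Lemma \ref{lem:arc}(a) and (b). Cylindricity,
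and the description of the union of the cells, are immediate from the
construction.
\end{proof}

Suppose that a quantifier-free formula in the polynomials $A_r$ implies $e_j=0$
at each constrained level. Then it is false on the cylinder over every discarded
sector. Adding these cylinders to $\mathcal D_r$ gives a truth-invariant CAD of
$\R^r$, as required for QE.

\begin{rem}
If all nonzero coefficients of the elements of $E_j$ are included in $A_{j-1}$,
then they are sign-invariant in each cell of $\mathcal D_{j-1}$. The hypothesis
of Theorem \ref{thm:collins} can then be checked at sample points, like
well-orientedness in \cite{McC98}. No condition is placed on the elements of
$B_j\setminus E_j$.
\end{rem}

\begin{rem}
The same induction allows $t$ consecutive levels, anywhere in the ordering, to
be replaced by one step using $t$ constraints $f$ in $x_1,\dots,x_j$. Take for
$A_{j-t}$ a set whose product controls $(f,\prod A_j)$, and lift to the sections
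of $V$. This requires that $f$ has no curtain over the cells of
$\mathcal D_{j-t}$, and it gives cylindricity only between the steps.
\end{rem}

\section{Degrees of the Projection Polynomials}
\label{sec:degree}

\subsection{A bound of B\'ezout type}

With iterated resultants and discriminants, the degree bound after $t$
eliminations grows like $d^{2^t}$. In \cite[\S4.6]{DEMU23} this is reduced for
the nested resultants, but not for the discriminants. We now bound every
polynomial that Theorem \ref{thm:main} requires. We use total degree, whereas
\cite{DEMU23} uses the degree in each variable. Converting replaces $d$ by
$(n+t)d$.

The degree of an affine algebraic set is the sum of the degrees of its
irreducible components. We use the following facts from \cite{Hei83}.
Intersecting with a hypersurface of degree at most $d$ multiplies the degree by
at most $d$. If the image of an algebraic set $T$ under a coordinate projection
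is not Zariski dense, then a nonzero polynomial of degree at most $\deg T$
vanishes on that image. When $T$ is stable under conjugation the polynomial may
be taken real, by passing to its real or imaginary part.

\begin{thm}\label{thm:degree}
Let $n\ge1$ and $d\ge2$. Let $f_1,\dots,f_t,h_1,\dots,h_m\in\R[x,y]$ have total
degree at most $d$, with the $h_j$ nonzero. Then there are nonzero
$\Delta_0,\dots,\Delta_m\in\R[x]$, with
\[
\deg\Delta_0\le td^{t+1},\qquad \deg\Delta_j\le d^{t+1}\quad(1\le j\le m),
\]
such that $\Delta_0$ controls $f$, and $\Delta_0\Delta_1\cdots\Delta_m$ controls
$(f,h_1\cdots h_m)$.
\end{thm}

\begin{proof}
Suppose first that $f$ has a nonzero generalised discriminant. The set
$X\cap\{J=0\}$ has degree at most $t(d-1)d^t$, and its image under $\pi$ is not
dense. So there is a nonzero generalised discriminant $D$ of at most that
degree. The fibres of $X$ over $\{D\ne0\}$ are finite, so the image of $X$ in
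$(x,y_j)$-space is not dense. Hence some nonzero real $p_j(x,y_j)$ of degree at
most $d^t$ vanishes on $X$. The product $L$ of the leading coefficients of the
$p_j$ is a generalised leading coefficient. By Lemma \ref{lem:DLR}, $DL$
controls $f$, and its degree is at most $t(d-1)d^t+td^t=td^{t+1}$.

For general $f$ we perturb and take a trailing coefficient, a device borrowed
from Canny \cite{Can90}. The map $(x,y)\mapsto(x,f(x,y))$ has Jacobian
determinant $J$. Its complex critical values form a constructible set, which has
measure zero by Sard's theorem and is stable under conjugation. So some nonzero
real polynomial $G(x,z)$ vanishes on them. Choose $c\in\R^t$ such that $G(x,c)$
is not the zero polynomial. The system $f-\tau c$, with parameters $(x,\tau)$,
has the nonzero generalised discriminant $G(x,\tau c)$. By the first paragraph
it is controlled by a polynomial of degree at most $td^{t+1}$, which we write as
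\[
\tilde\Delta(x,\tau)=\tau^\rho\bigl(\Delta_0(x)+\tau Q(x,\tau)\bigr),
\qquad\Delta_0\ne0 .
\]
Let $a\in\C^n$ with $\Delta_0(a)\ne0$, and put $\gamma(u,s)=(a+u,s)$. On a small
polydisc, $\tilde\Delta\circ\gamma$ has no zero with $s\ne0$. Corollary
\ref{cor:branches}, applied to $f-\tau c$, shows that the isolated zeros of $f$
over a complex neighbourhood of $a$ form finitely many disjoint holomorphic
graphs. So $\Delta_0$ controls $f$.

Now choose $v\in\R^t$ such that, for every $j$, the leading form of $h_j$ with
respect to $y$, evaluated at $y=v$, is a nonzero element of $\R[x]$. This
element is the highest coefficient in the expansion
\[
h_j(x,y+\eps v)=\sum_\nu h_{j,\nu}(x,y)\,\eps^\nu ,
\]
all of whose coefficients have degree at most $d$. Let $C$ range over the
irreducible components of $X$ which meet $X^\circ$. Each has dimension at least
$n$, as there are $t$ equations, and has a point isolated in its fibre. So
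$\dim C=n$ and $\pi(C)$ is dense. Hence there is a least index $\nu(j,C)$ for
which $h_{j,\nu(j,C)}$ does not vanish identically on $C$. The set
\[
T_j=\bigcup_C\bigl(C\cap\{h_{j,\nu(j,C)}=0\}\bigr)
\]
is stable under conjugation, and has dimension less than $n$ and degree at most
$d^{t+1}$. Let $\Delta_j\ne0$ be a real polynomial of degree at most $d^{t+1}$
which vanishes on $\pi(T_j)$.

Over $\{\Delta_j\ne0\}$, the function $\ord_vh_j$ has the constant value
$\nu(j,C)$ on $C$. The sets $C$ are closed, are finite in number, and cover
$X^\circ$. So $\ord_vh_j$ is finite and locally constant on
$X^\circ_{\Delta_j}$. Summing over $j$ completes the proof.
\end{proof}

\begin{rem}
The bound on $\Delta_0$ is optimal up to the factor $d/(d-1)\le2$. Take $n=1$
and general $f_i$ of degree $d$. They define a smooth curve in
$\mathbb P^{t+1}$ of degree $d^t$, whose genus $g$ satisfies
$2g-2=(td-t-2)d^t$. In general coordinates the projection to the $x$-line is
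given by a Lefschetz pencil and is unramified at infinity. By the
Riemann--Hurwitz formula it has $2g-2+2d^t=t(d-1)d^t$ distinct branch points.
Every polynomial which controls $f$ vanishes at all of them.
\end{rem}

\subsection{Consequence for quantifier elimination}

\begin{cor}
In the setting of Theorem \ref{thm:degree}, let $\psi$ be a Boolean combination
of sign conditions on $h_1,\dots,h_m$. Let $S$ be an analytic cell of a CAD of
$\R^n$ in which $\Delta_0,\dots,\Delta_m$ are all order-invariant, or all
valuation-invariant. If $f$ has no curtain over any point of $S$, then each of
\[
\exists y\,[f_1=\dots=f_t=0\land\psi],\qquad
\forall y\,[f_1=\dots=f_t=0\Rightarrow\psi]
\]
has a constant truth value on $S$.
\end{cor}

\begin{proof}
The product of the $\Delta_j$ is arc-invariant in $S$ by Lemma \ref{lem:arc}(c).
By Theorem \ref{thm:main}, $V$ is analytic delineable on $S$, and $\psi$ has a
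constant truth value on each section.
\end{proof}

Lazard's method always produces such a CAD of $\R^n$ \cite{MPP19}. So, in the
absence of curtains, the formulae considered in \cite[\S5.3]{DEMU23} with as
many constraints as quantifiers can be decided from a CAD for $m+1$ polynomials
of degree at most $td^{t+1}$ in the free variables. Singly exponential degree
bounds for eliminating one block of quantifiers are well known from critical
point methods \cite{BPR06}. The point here is that polynomials which describe
only the generic behaviour of the system suffice for cells of every dimension.

\section{Future Work}

The main restriction that remains concerns curtains. The second example in
Section \ref{subsec:limits} shows that further projection polynomials are needed
over them, and it would be useful to know how few are enough. A related question
is whether the hypothesis of Theorem \ref{thm:collins} can be dropped at the
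free levels, as it can in Lazard's method when there are no constraints.

Theorem \ref{thm:degree} bounds degrees only, and we have neither analysed the
cost of computing the $\Delta_j$ nor carried out experiments. Theorem
\ref{thm:collins} should be the easier result to try in practice, since it only
asks an implementation of the semi-restricted scheme to leave some polynomials
out.

\end{document}
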